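# IDENTIFICATION OF ACCEPTABLE CLASSES FROM TEXT: CONVERGENCE FROM INSIDE AND LOCAL SPEED-UP

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An algorithm that infers a grammar from positive examples is never told that its guess is too large. In Gold's model [1] this causes two difficulties. The first is topological: a language may be a limit of its own sublanguages. The second is computational: it may be hard to discover that one language is not contained in another. We determine exactly what the second difficulty is for acceptable classes, that is, effective lists of grammars with a decidable membership problem.

Extending work of Wharton [2], Le Thanh Hai and Nguyen Quang Minh proved that an acceptable class is identifiable if it has no sequence of distinct languages converging from underside in an effective metric [3, Theorem 5.1]. Their Theorem 5.2 states that, when equivalence is decidable, a class is identifiable exactly when it has no such sequence converging from inside. Its algorithm, however, tests inclusion, and decidable equivalence is not enough.

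The closest other work is Angluin's [4]. Absence of convergence from inside is her condition that every language have a finite tell-tale. She showed that this condition suffices when inclusion is decidable, that it does not suffice in general, and that a class is identifiable exactly when tell-tales can be enumerated effectively. Her criterion needs a separate enumeration procedure for each class. The problem of computing an inference algorithm from a program for the class, which is unsolvable in general, is studied in [5], [6]. Among recent results, [7] identifies with the help of an inclusion oracle, while the characterizations in [8], [9] do not require computability.

We replace the decidability assumption by a condition that is also necessary. A class is *locally nonspeedable* if, near each of its languages, no program refutes inclusions much faster than the search for a shortest counterexample. For every acceptable class $\Gamma$ we prove the following.

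1. $\Gamma$ is locally nonspeedable if and only if inference algorithms for its identifiable recursively enumerable (r.e.) subclasses can be computed from programs for these subclasses. In that case one algorithm, given such a program, identifies every r.e. subclass without convergence from inside (Theorem 5.1). Here $\Gamma$ itself need not be identifiable.
2. $\Gamma$ is identifiable if and only if it has no convergence from inside and is locally nonspeedable (Theorem 5.2).
3. If $\Gamma$ is locally speedable and is effectively closed under marked unions and unions with regular sets, then some r.e. subclass without convergence from inside defeats every finite team of algorithms (Theorem 5.3). This applies to real-time deterministic one-counter automata.

Speedable sets are due to Blum and Marques [10]. Soare [11] proved that an r.e. set is nonspeedable exactly when its complement is semilow. Our condition is a local version of theirs, and our use of the recursion theorem to test one candidate at a time is modelled on such lowness arguments. To our knowledge the connection with identification from text is new.

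Section 2 fixes the model. Section 3 defines local speed-up. Section 4 contains the lemmas on convergence from inside. Section 5 gives the algorithm and the theorems.

## 2. THE MODEL OF IDENTIFICATION

Languages are subsets of $T^+$, where $T$ is a finite alphabet. The length of a string $x$ is $l(x)$. For $X\subseteq T^+$, let $l(X)$ be the least length of a member of $X$, with $l(\emptyset)=\infty$, and let $X^{\le n}=\{x\in X\mid l(x)\le n\}$. Symmetric difference is written $\oplus$.

The running time of program $e$ on input $j$ is $\Phi_e(j)$, possibly $\infty$. Pairs are coded as numbers. We put
$$W_e=\{j\mid \Phi_e(j)<\infty\},\qquad W_{e,t}=\{j\le t\mid \Phi_e(j)\le t\}.$$
The halting problem is $\emptyset'$. We use the recursion theorem with parameters, and the limit lemma: a set is decidable relative to $\emptyset'$ exactly when its characteristic function is a limit of a computable approximation [12].

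**Definition 2.1:** An *acceptable class* is an effective list $\Gamma=\langle G_0,G_1,\ldots\rangle$ of grammars, with languages $L_i=L(G_i)$, such that $x\in L_i$ is decidable from $x$ and $i$. Its *subclasses* are the r.e. sets $\Gamma_e=\{G_j\mid j\in W_e\}$. The corresponding classes of languages are $L(\Gamma)$ and $L(\Gamma_e)$.

**Definition 2.2:** A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which all strings of $L$ occur, where $\#$ denotes a pause. The *sample* $S_t$ is the set of strings among its first $t$ terms.

**Definition 2.3:** An *inference algorithm* is a total computable function from finite sequences to arbitrary phrase-structure grammars. It *identifies* $L$ if, on every text for $L$, its outputs converge to a single grammar for $L$. A class is *identifiable* if one algorithm identifies all its languages.

Like the algorithms of [3], ours may use the time $t$. Totality is no restriction: on a sequence of length $t$, one can repeat the answer of a partial algorithm to the longest prefix that it answers within $t$ steps.

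**Definition 2.4:** A finite *team* of algorithms identifies $L$ if, on every text for $L$, at least one member converges to a grammar for $L$.

## 3. A NOTION OF SPEED-UP FOR INCLUSION

Fix an acceptable class $\Gamma$ and put
$$\delta(j,i)=l(L_j\oplus L_i),\qquad \lambda(j,i)=l(L_j-L_i).$$
Thus $\lambda(j,i)$ is the length of a shortest counterexample to $L_j\subseteq L_i$, and $\delta\le\lambda$. The relations $\delta(j,i)\le t$ and $\lambda(j,i)\le t$ are decidable.

**Definition 3.1:** A *refuter* is a program that halts on $(j,i)$ exactly when $L_j\not\subseteq L_i$. The *cost* of any program $p$ on $(j,i)$ is
$$c_p(j,i)=\max\{j,\ \delta(j,i),\ \Phi_p(j,i)\}.$$

The relation $c_p(j,i)\le t$ is decidable, whether or not $p$ is a refuter.

**Definition 3.2:** A nondecreasing computable function $h$ is a *modulus* for $\Gamma$ if, for every refuter $p$ and every $i$, there is an $r$ such that
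$$\lambda(j,i)\le h(c_p(j,i))\quad\text{whenever } \delta(j,i)>r \text{ and } L_j\not\subseteq L_i .$$
The class is *locally nonspeedable* if it has a modulus, and *locally speedable* otherwise.

The number $r$ need not be computable from $p$ and $i$. The simplest moduli are the nondecreasing computable $h$ such that, for every $i$, there is an $r$ with
$$\lambda(j,i)\le h(\max\{j,\delta(j,i)\})\quad\text{whenever } \delta(j,i)>r \text{ and } L_j\not\subseteq L_i. \tag{1}$$

**Lemma 3.1:** $\Gamma$ is locally nonspeedable in each of the following cases:

(i) inclusion between its languages is decidable;

(ii) it is an effective list of context-free grammars, each generating a regular language.

**Proof:** We verify (1), taking the maximum of the empty set to be $0$. In case (i), let $h(t)$ be the largest finite value of $\lambda(j,i)$ with $i,j\le t$, and take $r=i$.

In case (ii), let $h(t)$ be the largest finite value of $l(L_j-R)$, where $j\le t$ and $R$ is accepted by a finite automaton with at most $t$ states. This is computable, because $L_j-R$ is effectively context-free and its emptiness is decidable. Take for $r$ the number of states of an automaton for $L_i$. ∎

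A class of type (ii) may contain all regular languages and have undecidable equivalence. For instance, it may include the usual grammars for the strings that do not encode a halting computation of a given deterministic machine on blank tape.

**Definition 3.3:** The *sublanguage problem* of $\Gamma$ is
$$P_\Gamma=\{\langle i,e\rangle\mid L_j\subseteq L_i\text{ for some } j\in W_e\}.$$

**Definition 3.4:** $\Gamma$ is *closed* if $T$ contains two letters $a,b$, if $\emptyset\in L(\Gamma)$, and if an index in $\Gamma$ of
$$uL_j\cup vL_k\cup R$$
can be computed from $j$, $k$, a finite automaton for $R\subseteq T^+$, and words $u,v$ neither of which is a prefix of the other.

## 4. THE CONVERGENCE FROM INSIDE

**Definition 4.1:** Languages $X_n$ *converge* to $L$ if $l(X_n\oplus L)\to\infty$. A member $L$ of a class $\mathcal L$ is an *inside limit* of $\mathcal L$ if some sequence of distinct sublanguages of $L$, all in $\mathcal L$, converges to $L$. A number $r$ is a *radius* of $L$ in $\mathcal L$ if $l(X\oplus L)\le r$ for all $X\in\mathcal L$ with $X\subsetneq L$.

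By [3, Lemma 4.1], this is convergence in every weighted metric. We read the conditions of [3] as referring to limits that belong to the class. Otherwise the identifiable class of all finite languages would violate the necessary condition stated there.

A member of $\mathcal L$ has a radius exactly when it is not an inside limit. If $r$ is a radius of $L$, then $L^{\le r}$ is a tell-tale in the sense of [4].

In an effective metric of [3], the norm $\|X\|$ is the total weight of the strings of $X$, and each string weighs more than all longer strings together. The first lemma shows that the sufficient conditions of [2] and [3, Theorem 5.1] are special cases of ours.

**Lemma 4.1:** Consider the sequences of distinct languages of $L(\Gamma)$ that converge to some $L\in L(\Gamma)$. Suppose that each of them consists of supersets of its limit, or that, for some effective metric, none has all its norms at most the norm of its limit. Then $L(\Gamma)$ has no inside limit, and the identity is a modulus.

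**Proof:** Fix $i$. If $\delta(j,i)<\lambda(j,i)$, then $L_i-L_j$ has a string shorter than all strings of $L_j-L_i$. Hence $L_j\not\supseteq L_i$ and $\|L_j\|<\|L_i\|$. Under either hypothesis, the values $\delta(j,i)$ for such $j$ are therefore bounded by some $r$. This $r$ is a radius of $L_i$, and (1) holds for the identity. ∎

The next two lemmas are forms of known arguments: the locking sequences of Blum and Blum [13], and the two halves of Angluin's characterization [4]. We prove them in the uniform form that we need.

**Definition 4.2:** A finite sequence $\sigma$ over $L\cup\{\#\}$ is *stable* for $M$ and $L$ if $M(\sigma\tau)=M(\sigma)$ for every finite sequence $\tau$ over $L\cup\{\#\}$.

In that case $M$ converges to $M(\sigma)$ on every text that begins with $\sigma$ and presents a subset of $L$.

**Lemma 4.2:** (i) If a team identifies $L$, some member has a stable sequence for $L$.

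(ii) From $i$ and a program for an inference algorithm $M$, one can compute numbers $b_0\le b_1\le\cdots$ with the following property. If $M$ identifies $L_i$, then they are bounded, and their limit is a radius of $L_i$ in the class of all languages identified by $M$.

**Proof:** (i) Suppose not, and build a text in stages. At stage $n$, append the $n$-th term of a fixed text for $L$. Then, for each member in turn, append a sequence over $L\cup\{\#\}$ that changes its output. No member converges on the resulting text.

(ii) List effectively the finite sequences $\sigma_0,\sigma_1,\ldots$ over $L_i\cup\{\#\}$. Let $n_s$ be the least $n\le s$ such that $M(\sigma_n\sigma_k)=M(\sigma_n)$ for all $k\le s$, or $s$ if there is none. Let $b_s$ be the greatest length of a string in $\sigma_0,\ldots,\sigma_{n_s}$. Both sequences are nondecreasing.

If $M$ identifies $L_i$, then by (i) the numbers $n_s$ converge to the index of the first stable sequence $\sigma$, and $M(\sigma)$ generates $L_i$. Suppose that $X\subsetneq L_i$ and $l(X\oplus L_i)>\lim b_s$. Then $\sigma$ begins a text for $X$, and $M$ fails on that text. ∎

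In particular, an identifiable subclass has no inside limit.

**Lemma 4.3:** Let $g(i,r,t)\in\{0,1\}$ be computable, and suppose that for each $i\in W_e$:

(i) $\lim_t g(i,r,t)$ exists for every $r$, and equals $1$ for some $r$;

(ii) if the limit is $1$, then $r$ is a radius of $L_i$ in $L(\Gamma_e)$.

Then an algorithm identifying $\Gamma_e$ can be computed from $e$ and a program for $g$.

**Proof:** At time $t$, find the first pair $(i,r)$, among the first $t$ pairs, such that
$$i\in W_{e,t},\qquad g(i,r,t)=1,\qquad L_i^{\le r}\subseteq S_t\subseteq L_i.$$
Output $G_i$, or $G_0$ if there is no such pair.

On a text for $L\in L(\Gamma_e)$, the result of this test is eventually constant for each pair. It is eventually positive exactly when $i\in W_e$, $\lim_t g(i,r,t)=1$ and $L_i^{\le r}\subseteq L\subseteq L_i$. Some pair has these properties by (i), and every such pair has $L_i=L$ by (ii). The algorithm settles on the first of them. ∎

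**Lemma 4.4:** $\Gamma_e$ is identifiable in each of the following cases:

(i) $W_e$ is finite;

(ii) there is an $i\in W_e$ such that $L_j\not\subseteq L_i$ for all $j\in W_e-\{i\}$, and for every $m$ only finitely many $j\in W_e$ satisfy $\delta(j,i)\le m$.

**Proof:** Put $g(k,r,t)=1$ if no $j\in W_{e,t}$ has $r<\delta(j,k)\le t$, and $g(k,r,t)=0$ otherwise. This converges in $t$, and limit $1$ implies that $r$ is a radius of $L_k$. Some $r$ has limit $1$ provided that the finite values $\delta(j,k)$, $j\in W_e$, are bounded. Lemma 4.3 now gives (i).

For (ii), redefine $g(i,r,t)=1$, which is allowed since every $r$ is a radius of $L_i$. Let $k\in W_e-\{i\}$, so that $\delta(k,i)$ is finite. If $\delta(j,k)>\delta(k,i)$, then $\delta(j,i)=\delta(k,i)$, and only finitely many $j\in W_e$ satisfy this. So the finite values $\delta(j,k)$ are bounded, and Lemma 4.3 applies again. ∎

**Lemma 4.5:** If $\Gamma$ is locally nonspeedable, there is a computable function $f$, with $f(t)\ge t$, having the following property. Whenever $i\in W_e$ and $L_i$ has a radius in $L(\Gamma_e)$, there is an $r'$ such that, for all $j$ and $t$,
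$$j\in W_{e,t}\ \text{ and }\ r'<\delta(j,i)\le t\quad\text{imply}\quad \lambda(j,i)\le f(t).$$

**Proof:** Let $h$ be a modulus. Let $p(e,i,r)$ be a program that, on input $(j,k)$, runs two searches in parallel and halts when either succeeds. The first looks for a string of $L_j-L_k$. The second is run only if $k=i$, and looks for a $t$ with $j\in W_{e,t}$ and $r<\delta(j,i)\le t$.

Let $\theta(t)$ be the maximum of $t$ and all the numbers $\Phi_{p(e,i,r)}(j,i)$ with
$$e,i,r\le t,\qquad j\in W_{e,t},\qquad r<\delta(j,i)\le t.$$
These finitely many computations all halt, because the second search succeeds. Hence $\theta$ is computable. Put $f(t)=\max\{t,h(\theta(t))\}$.

Now let $r$ be a radius of $L_i$ in $L(\Gamma_e)$. Then the second search succeeds only if $L_j\not\subseteq L_i$, so $p=p(e,i,r)$ is a refuter. Let $r_1$ be given by Definition 3.2 for $p$ and $i$, and put $r'=\max\{e,i,r,r_1\}$. If $j\in W_{e,t}$ and $r'<\delta(j,i)\le t$, then $L_j\not\subseteq L_i$ and $c_p(j,i)\le\theta(t)$. Therefore $\lambda(j,i)\le h(\theta(t))\le f(t)$. ∎

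## 5. THE IDENTIFICATION OF A CLASS AND OF ITS SUBCLASSES

**Algorithm 5.1:** The parameters are a computable function $f$ and a program $e$ for a subclass. At time $t$:

(i) Form the set of candidates $\Sigma_t=\{j\in W_{e,t}\mid S_t\subseteq L_j\}$.

(ii) Call $j\in\Sigma_t$ *critical* if every $k\in\Sigma_t$ with $k<j$ satisfies
$$\delta(j,k)\le t\quad\text{and}\quad\lambda(j,k)>f(t).$$
Output $G_j$ for the largest critical $j$, or $G_0$ if $\Sigma_t$ is empty.

Each step needs finitely many membership tests, and the least candidate is always critical. The rule of choosing the last candidate that appears to lie below all earlier ones comes from [3, Algorithm 5.1]. A similar rule, and the word "critical", occur in [14]. We change two things. Candidates enter according to the running time of $e$. Also, a difference must be visible by length $t$, while inclusion is tested up to length $f(t)$.

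**Theorem 5.1:** For every acceptable class $\Gamma$ the following are equivalent.

(a) $\Gamma$ is locally nonspeedable.

(b) There is a computable $f$ such that, for every $e$, Algorithm 5.1 identifies every language of $L(\Gamma_e)$ that is not an inside limit of $L(\Gamma_e)$.

(c) There is a computable sequence of inference algorithms $M_0,M_1,\ldots$ such that $M_e$ identifies $\Gamma_e$ whenever $\Gamma_e$ is identifiable.

**Proof:** *(a) implies (b).* Take $f$ from Lemma 4.5. Consider a text for a language $L\in L(\Gamma_e)$ that has a radius. Let $i$ be the least member of $W_e$ with $L_i=L$, and let $r'$ be given by the lemma. For all large $t$:

- $i\in\Sigma_t$ and $L^{\le r'}\subseteq S_t$;
- every $k\in\Sigma_t$ with $k<i$ satisfies $L\subsetneq L_k$ and $\delta(i,k)\le t$.

For these $k$ we have $\lambda(i,k)=\infty$, so $i$ is critical. Suppose that some $j>i$ is critical at such a time. Then
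$$\delta(j,i)\le t\le f(t)<\lambda(j,i),$$
so a shortest string of $L_j\oplus L$ lies in $L-L_j$. Since $L^{\le r'}\subseteq S_t\subseteq L_j$, its length $\delta(j,i)$ exceeds $r'$. Lemma 4.5 gives $\lambda(j,i)\le f(t)$, a contradiction. Hence the output is $G_i$ for all large $t$.

*(b) implies (c).* By Lemma 4.2 an identifiable subclass has no inside limit. So we may take for $M_e$ Algorithm 5.1 with parameters $f$ and $e$.

*(c) implies (a).* For each program $p$, refuter or not, and each $i$, we describe a process that enumerates a set of indices. By the recursion theorem with parameters, the process may use a number $e=e(p,i)$ such that this set is $W_e$. Let $b_0,b_1,\ldots$ be the numbers of Lemma 4.2 for $M_e$ and $i$.

The process first enumerates $i$. It keeps a counter $n$, initially $0$, and at most one *pending* index, initially none. Round $t$, for $t=0,1,\ldots$, has two steps.

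1. If some $j$ is pending and $\lambda(j,i)>t$, end the round. Otherwise release the pending index, if any, and go to step 2.
2. Take in increasing order the finitely many $j$ with $c_p(j,i)\le t$ and $\delta(j,i)>n$. Enumerate $j$, and then search for the least $s$ such that
$$\lambda(j,i)\le s\quad\text{or}\quad b_s\ge\delta(j,i).$$
If $\lambda(j,i)\le s$, *record* the number $\lambda(j,i)$ and pass to the next $j$. Otherwise raise an *alarm*: increase $n$ by one, make $j$ pending, and end the round.

First, every round ends. Suppose that the search for some $j$ never stops. Then $\lambda(j,i)=\infty$ and $\delta(j,i)<\infty$, so $L_j\subsetneq L_i$. The set $W_e$ is finite and contains $i$ and $j$. By Lemma 4.4(i) and (c), $M_e$ identifies both languages. Lemma 4.2 then gives $b_s\ge\delta(j,i)$ for some $s$, so the search does stop.

Second, each process raises only finitely many alarms. Suppose that one raises infinitely many. Then every pending index is released, so $L_j\not\subseteq L_i$ for every $j\in W_e-\{i\}$. After the $m$-th alarm, only indices with $\delta(j,i)>m$ are enumerated. By Lemma 4.4(ii), $\Gamma_e$ is identifiable. Hence $M_e$ identifies $L_i$, and the numbers $b_s$ are bounded. But an alarm raised at counter value $n$ exhibits an $s$ with $b_s\ge\delta(j,i)>n$, a contradiction.

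Let $h(t)$ be the maximum of $t$ and all numbers recorded in rounds $0,\ldots,t$ by the processes with $p,i\le t$. Since every round ends, $h$ is computable. It is also nondecreasing.

Finally, let $p$ be a refuter and fix $i$. Every index treated in step 2 has $\lambda(j,i)<\infty$, so every pending index is released. As there are finitely many alarms, there is a $t_0$ such that every round $t\ge t_0$ carries out all of step 2 without an alarm. Let $n$ be the final value of the counter, and put $r=\max\{n,t_0,p,i\}$. If $\delta(j,i)>r$ and $L_j\not\subseteq L_i$, then $t=c_p(j,i)$ is finite and exceeds $r$. Round $t$ records $\lambda(j,i)$, so $\lambda(j,i)\le h(c_p(j,i))$. Thus $h$ is a modulus. ∎

**Theorem 5.2:** An acceptable class $\Gamma$ is identifiable if and only if $L(\Gamma)$ has no inside limit and $\Gamma$ is locally nonspeedable.

**Proof:** Necessity: Let $M$ identify $\Gamma$. There is no inside limit, by Lemma 4.2. The constant sequence $M_e=M$ satisfies (c) of Theorem 5.1, so (a) holds.

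Sufficiency: Apply (b) of Theorem 5.1 to a program $e$ that halts on all inputs. ∎

**Corollary 5.1:** If $\Gamma$ is acceptable and $P_\Gamma$ is decidable relative to $\emptyset'$, then $\Gamma$ is locally nonspeedable. This holds in particular if its inclusion problem $I$ is low, that is, $I'\le_T\emptyset'$.

**Proof:** From $e,i,r$ compute $q$ with $W_q=\{j\in W_e\mid r<\delta(j,i)<\infty\}$. For $i\in W_e$, the number $r$ is a radius of $L_i$ in $L(\Gamma_e)$ exactly when $\langle i,q\rangle\notin P_\Gamma$. The limit lemma therefore gives, uniformly in $e$, a function $g$ that satisfies Lemma 4.3 whenever $L(\Gamma_e)$ has no inside limit. This proves (c) of Theorem 5.1. For the last assertion, $P_\Gamma$ is r.e. relative to $I$. ∎

Theorem 5.1 leaves open the possibility that, in a locally speedable class, each subclass without inside limits has an algorithm of its own. For closed classes this is impossible, even if teams are allowed.

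**Theorem 5.3:** Every closed acceptable class $\Gamma$ satisfies exactly one of the following.

(A) $P_\Gamma$ is decidable relative to $\emptyset'$, and $\Gamma$ is locally nonspeedable. Algorithm 5.1, with one computable $f$, identifies every subclass without inside limits.

(B) $P_\Gamma$ is not decidable relative to $\emptyset'$, and $\Gamma$ is locally speedable. Some subclass of pairwise inequivalent grammars has no inside limit and is identified by no finite team.

**Proof:** If $P_\Gamma\le_T\emptyset'$, then (A) follows from Corollary 5.1 and Theorem 5.1. Assume that $P_\Gamma\not\le_T\emptyset'$. It suffices to construct the subclass in (B), since Theorem 5.1 then shows that $\Gamma$ is locally speedable.

By a *family* we mean an infinite sequence of distinct nonempty languages given by a computable sequence of indices in $\Gamma$. From a family $\mathcal C$ we construct a family $\mathcal C^*$.

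For $m=\langle i,e\rangle$, put $u=a^mb$, and let $j_1,j_2,\ldots$ be an effective enumeration of $W_e$, possibly finite or empty. Call $n\ge1$ *admitted* for $m$ if $j_n$ exists and $L_{j_k}\not\subseteq L_i$ for all $k<n$. This is an r.e. relation. Call $n$ *decisive* if it is admitted and $L_{j_n}\subseteq L_i$. There is at most one decisive $n$, and there is one exactly when $m\in P_\Gamma$.

Let $\mathcal C^*$ consist of the languages
$$A_m=ubL_i\cup uaT^*,$$
$$C(m,n,X)=A_m^{\le l(u)+n}\ \cup\ ubL_{j_n}\ \cup\ ua^nbX,$$
for all $m$, all $n$ admitted for $m$, and all $X\in\mathcal C$. Their indices can be listed effectively because $\Gamma$ is closed. The definitions give the following facts.

(i) All these languages are nonempty, and those with different $m$ are disjoint.

(ii) For $k\ge1$, the string $ua^k$ lies in $A_m$, and it lies in $C(m,n,X)$ exactly when $k\le n$.

(iii) $X=\{x\in T^+\mid ua^nbx\in C(m,n,X)\}$.

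(iv) $C(m,n,X)\subseteq A_m$ exactly when $n$ is decisive.

By (i)–(iii) the languages are distinct, so $\mathcal C^*$ is a family.

Suppose that $\mathcal C$ has no inside limit. Then neither has $\mathcal C^*$. Indeed, by (i), (ii) and (iv), $A_m$ has radius $l(u)+n+1$ if $n$ is decisive, and radius $0$ if there is no decisive number. A proper sublanguage of $C(m,n,X)$ in $\mathcal C^*$ has the form $C(m,n',X')$ with $n'\le n$. If $n'<n$, it omits $ua^n$. If $n'=n$, then $X'\subsetneq X$. Hence, if $r$ is a radius of $X$ in $\mathcal C$, then $l(u)+n+1+r$ is a radius of $C(m,n,X)$.

Let $\mathcal C_0=\langle\{a\},\{a^2\},\ldots\rangle$ and $\mathcal C_{k+1}=\mathcal C_k^*$. We show by induction that no team of $k$ algorithms identifies all but finitely many languages of $\mathcal C_k$. This is clear for $k=0$.

Suppose that a team of $k+1$ algorithms identifies all but finitely many languages of $\mathcal C_{k+1}$. It then identifies $A_m$ for all $m\ge m_0$, say. For these $m$, Lemma 4.2(i) gives a member $N_m$ with a stable sequence $\sigma_m$ for $A_m$. Failure of stability is an r.e. condition, so such a pair can be found from $m$ with oracle $\emptyset'$. Let $\beta(m)$ be the greatest length of a string in $\sigma_m$.

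Some $m\ge m_0$ has a decisive number $n>\beta(m)$. Otherwise, for all $m\ge m_0$, we would have
$$m\in P_\Gamma\iff\text{for some } n\le\beta(m),\ j_n\text{ exists and }L_{j_n}\subseteq L_i .$$
The right side is decidable relative to $\emptyset'$, contrary to our assumption.

Fix such $m$ and $n$. For every $X\in\mathcal C_k$, the language $C(m,n,X)$ contains the strings of $\sigma_m$ and is contained in $A_m$. Transform a text for $X$ into a text for $C(m,n,X)$ as follows. Begin with $\sigma_m$. Then alternate between a fixed computable text for $A_m^{\le l(u)+n}\cup ubL_{j_n}$ and the given text, with $ua^nb$ prefixed to each of its strings.

On all the transformed texts, $N_m$ converges to the same grammar, which by (iii) is correct for at most one $X$. So for all but finitely many $X$, and on every text for $X$, one of the other $k$ members converges on the transformed text to a grammar for $C(m,n,X)$. By (iii), a grammar for $X$ can be computed from it. This gives a team of $k$ algorithms contradicting the induction hypothesis.

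The construction is uniform in $k$. Hence the languages $a^kbX$, with $k\ge0$ and $X\in\mathcal C_k$, form a family. It has no inside limit, since no $\mathcal C_k$ has one and languages with different $k$ are disjoint. A team of $k$ algorithms identifying it would yield a team of $k$ algorithms identifying $\mathcal C_k$. This family is the required subclass. ∎

The subclass in (B) also defeats the computable version of list identification [9], in which an algorithm outputs $k$ indices of $\Gamma$ and must eventually always include a correct one. At time $t$, replace each listed $j$ by the least $j'$ with $\delta(j',j)>t$. The least index of the target is then listed at all large times. Assign the distinct listed indices to $k$ places, so that an index keeps its place while it stays listed. The places form a team.

**Corollary 5.2:** There is an acceptable class of pairwise inequivalent real-time deterministic one-counter automata that has no inside limit and is identified by no finite team.

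**Proof:** Let $T$ consist of $a,b$ and the operation symbols $+_c,-_c,0_c$ for $c=1,2$. Let $\Gamma$ list all such automata over $T$, with zero tests and acceptance by final state. This class is closed: the prefix $u$ or $v$ selects the automaton to be simulated, and a finite automaton for $R$ runs in parallel.

Call a word of operation symbols *correct for counter* $c$ if, when it is executed from zero, $-_c$ occurs only while that counter is positive and $0_c$ only while it is zero. Let $D$ be the set of operation words that are not correct for counter 2. For a deterministic two-counter machine $Q$ whose initial and halting states differ, let $E_Q$ be the set of words that label a path between these states in its control graph and are correct for counter 1.

Both $D$ and $E_Q$ belong effectively to $L(\Gamma)$, and $E_Q\subseteq D$ exactly when $Q$ does not halt from empty counters. By [15], from $e$ and $x$ one can compute a machine $Q(e,x)$ that halts from empty counters exactly when program $e$ halts on $x$. Thus $e$ is not total exactly when $E_{Q(e,x)}\subseteq D$ for some $x$. Totality is not decidable relative to $\emptyset'$, so neither is $P_\Gamma$. Hence (B) of Theorem 5.3 holds. ∎

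So "equivalence" in [3, Theorem 5.2] has to be corrected, even for these automata. For unrestricted grammars, this can also be deduced from Angluin's counterexample by removing repetitions.

**Example 5.1:** For an r.e. set $B$ of positive integers, put $L_0=a^+$ and
$$L_j=\{a,\ldots,a^j\}\cup\{b^{j+s}\mid j\text{ enters }B\text{ at step }s\ge1\}\qquad(j\ge1).$$
Let $B$ be low and undecidable [12]. Inclusion is decidable relative to $B$, so this class is locally nonspeedable by Corollary 5.1. We have $\delta(j,0)=j+1$, and $\lambda(j,0)=j+s$ if $j$ enters $B$ at step $s$. A function satisfying (1) would therefore decide $B$. Thus the running time of the refuter cannot be omitted from Definition 3.2. Since $B$ has infinite complement, $L_0$ is an inside limit. Theorem 5.1(b) therefore applies to a class that is neither identifiable nor has decidable inclusion.

## 6. CONCLUSION

An acceptable class can fail to be identifiable from text for just two reasons: convergence from inside and local speed-up. The absence of local speed-up is the weakest possible replacement for the decidability assumptions of [3] and [4], because every identifiable acceptable class has this property. It is also exactly what is needed to compute inference algorithms for all identifiable r.e. subclasses, and a single computable function then serves for all of them. For closed classes it is equivalent to the decidability in the limit of the sublanguage problem, and no finite team can compensate for its failure.

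## Summary

An acceptable class of grammars is identifiable in the limit from text exactly when none of its languages is a limit from inside and its inclusion problem has no local speed-up. The second condition alone characterizes the acceptable classes whose identifiable r.e. subclasses can be identified uniformly from their programs. For classes effectively closed under marked unions and unions with regular sets, there is a dichotomy. Either one algorithm, given a program for the subclass, identifies every r.e. subclass without inside limits, or some such subclass is identified by no finite team.
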